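\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\eqd}{\stackrel{D}{=}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\skal}[2]{\langle #1,#2\rangle}
\newcommand{\bfnull}{\mathbf{0}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfX}{\mathbf{X}}
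\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\bfalpha}{\boldsymbol{\alpha}}
\newcommand{\bfdelta}{\boldsymbol{\delta}}
\newcommand{\bftheta}{\boldsymbol{\theta}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\tr}{\diamond}

\title{A telescoping proof of the compound Poisson representation for weak variance alpha-gamma Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stationary L\'evy-driven Ornstein-Uhlenbeck process with a scalar rate of mean reversion, whose marginal law is weak variance alpha-gamma with zero skewness parameter. Lu showed that its driving process is compound Poisson with drift, and found both the characteristic exponent and a random sum representation of its innovation term. We give an elementary proof of all four parts of this theorem, for the same range of parameters. Stationarity determines the law of the innovations, and a telescoping identity shows that their sums converge to the driving process. This replaces the formula for the characteristic function of a stochastic integral and the inversion formula for self-decomposable laws. One further calculation proves the converse, and with it the existence of the process.

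\vspace{0.5em}\noindent{\em Keywords:} Ornstein-Uhlenbeck process, compound Poisson process, innovation, weak subordination, variance gamma distribution.

\vspace{0.5em}\noindent{\em 2020 MSC Subject Classification:} Primary: 60G51, 60G10; Secondary: 60E07, 60E10.
\end{abstract}

\section{Introduction}\label{intro}

Let $\bfZ$ be a L\'evy process in $\RR^n$, let $\bfX_0$ be independent of it, and fix $\lambda>0$. The c\`adl\`ag solution of
\begin{align}\label{sde}
\bfX(t)=\bfX_0-\lambda\int_0^t\bfX(s)\,\rmd s+\bfZ(\lambda t),\quad t\ge0,
\end{align}
is the \emph{L\'evy-driven Ornstein-Uhlenbeck process (LDOUP)} with \emph{background driving L\'evy process (BDLP)} $\bfZ$. Over a time step $\Delta$, the noise enters through the \emph{innovation term} $\bfZ^*(\Delta)=\int_0^{\lambda\Delta}e^s\,\rmd\bfZ(s)$.

This paper concerns the WVAG-OU process, for which every $\bfX(t)$ has the same symmetric weak variance alpha-gamma (WVAG) distribution. The WVAG family is due to Buchmann, Lu and Madan \cite{BLM19}. The main theorem of Lu \cite[Theorem 3.2]{Lu22} identifies $\bfZ$ and $\bfZ^*(\Delta)$ for this process, and it underlies the exact simulation method and the likelihood function obtained there. Our purpose is to simplify its proof.

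The theorem has univariate predecessors. Lawrance \cite{La82} wrote the innovation of a gamma autoregression as a Poisson random sum, Jurek \cite[Section III.3]{Ju19} treats the symmetric variance gamma law, and Cufaro Petroni and Sabino \cite{CS20} treat gamma and bilateral gamma laws. The derivations in \cite{Ju19,Lu22} rest on two general formulas for characteristic exponents. With $\bfY$ having the stationary distribution, these are
\begin{align}
\Psi_\bfZ(\bftheta)&=\skal{\nabla\Psi_\bfY(\bftheta)}{\bftheta},\label{inversion}\\
\Psi_{\bfZ^*(\Delta)}(\bftheta)&=\int_0^{\lambda\Delta}\Psi_\bfZ(e^s\bftheta)\,\rmd s.\label{integral}
\end{align}
See \cite[Proposition 3]{Ju01} and \cite[Lemma 2.5]{Ma04} for \eqref{inversion} and its hypotheses, and \cite[Lemma 17.1]{Sa99} for \eqref{integral}. One finds the BDLP from the first formula and then integrates to find the innovation term.

We go from the innovation term to the BDLP, and assume neither formula. By stationarity, the characteristic function of $\bfZ^*(\Delta)$ is a quotient of two values of that of $\bfY$. A sum of consecutive innovations telescopes, leaving a Riemann sum for the integral in \eqref{sde}, so it converges to $\bfZ(1)$ as the grid on $[0,1/\lambda]$ is refined. The characteristic function of $\bfZ(1)$ is therefore a limit of powers of an explicit quotient, and the compound Poisson form can be read from that limit.

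Both ideas have a history. The quotient goes back at least to Gaver and Lewis \cite{GL80}. It appears in \cite{BJS98,Wo82}, and Sabino \cite{Sab20} uses it to shorten derivations of transition laws. Jurek and Vervaat \cite{JV83} construct the BDLP from the remainders of a self-decomposable law, and our sum can be viewed as a discrete version of their integral. Limits of powers of the quotient occur in the analytic theory of these laws (see \cite[Chapter V]{SvH04}). In statistics, Brockwell, Davis and Yang \cite{BDY07} recover the noise by discretising \eqref{sde}, and Ferrazzano and Fuchs \cite{FF13} recover it from summed innovations in models with finite variance.

The contribution of this paper is to combine these ideas into a short, self-contained proof of Lu's theorem. The theorem itself is not new.

Section \ref{prelim} fixes the notation. Section \ref{results} states the theorem and its converse, and compares the argument with earlier ones. The proofs are in Section \ref{proofs}.

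\section{Preliminaries}\label{prelim}

Vectors are rows, $\bfe_1,\dots,\bfe_n$ is the standard basis of $\RR^n$, $\|\bftheta\|^2_\Sigma:=\bftheta\Sigma\bftheta'$, and $\bfdelta_0$ is the unit mass at $0$. The characteristic function of a random vector $\bfU$ is $\Phi_\bfU$. If it has no zeros, the characteristic exponent $\Psi_\bfU$ is the unique continuous function with $\Phi_\bfU=e^{\Psi_\bfU}$ and $\Psi_\bfU(\bfnull)=0$. We use the same symbols for a probability law, and for a L\'evy process evaluated at time 1.

\subsection{L\'evy Processes}

L\'evy processes are taken to be c\`adl\`ag. Two of them with the same exponent are equal in law as processes. We write $CP^n(b,\PPP,\bfeta)$ for the sum of the drift $t\mapsto\bfeta t$ and a compound Poisson process with rate $b$ and jump law $\PPP$. Its exponent is
\begin{align}\label{cp}
\rmi\skal{\bfeta}{\bftheta}+b(\Phi_\PPP(\bftheta)-1).
\end{align}
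Jumps of size $\bfnull$ are permitted. For a covariance matrix $\Sigma$, the variance gamma law $VG^n(1,\bfnull,\Sigma)$, also called the Laplace law, has characteristic function $(1+\frac12\|\bftheta\|_\Sigma^2)^{-1}$.

\subsection{The WVAG Distribution}\label{wvag}

Throughout, $n\ge2$, $a>0$, $\bfalpha\in(0,1/a)^n$, $\bfeta\in\RR^n$, and $\Sigma$ is an $n\times n$ covariance matrix, possibly singular. Put $\bfalpha\tr\Sigma:=((\alpha_k\wedge\alpha_l)\Sigma_{kl})$. This is the covariance matrix of $(B_1(\alpha_1),\dots,B_n(\alpha_n))$ for a Brownian motion $\bfB$ with covariance matrix $\Sigma$. To treat the common and idiosyncratic factors together, set
\begin{align*}
\beta_0&:=a,& q_0(\bftheta)&:=\tfrac12\|\bftheta\|^2_{\bfalpha\tr\Sigma},\\
\beta_k&:=(1-a\alpha_k)/\alpha_k,& q_k(\bftheta)&:=\tfrac12\alpha_k\Sigma_{kk}\theta_k^2,\quad k=1,\dots,n.
\end{align*}
The law $WVAG^n(a,\bfalpha,\bfnull,\Sigma,\bfeta)$ is that of a random vector $\bfY$ with
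\begin{align}\label{psiy}
\Psi_\bfY(\bftheta)=\rmi\skal{\bfeta}{\bftheta}-\sum_{k=0}^n\beta_k\log(1+q_k(\bftheta)),\quad\bftheta\in\RR^n.
\end{align}
Its construction by weak subordination \cite{BLM19} will not be needed.

\subsection{L\'evy-Driven Ornstein-Uhlenbeck Processes}

Since the integrand $e^s$ is smooth and deterministic, the innovation term is given path by path through integration by parts, as in \cite{JV83}:
\begin{align}\label{zstar}
\bfZ^*(\Delta)=\int_0^{\lambda\Delta}e^s\,\rmd\bfZ(s)
=e^{\lambda\Delta}\bfZ(\lambda\Delta)-\int_0^{\lambda\Delta}e^s\bfZ(s)\,\rmd s.
\end{align}
It is thus a measurable function of the path of $\bfZ$, and it is the ordinary Stieltjes integral when that path has finite variation.

The process $\bfX(\cdot/\lambda)$ solves \eqref{sde} with rate 1 and the same $\bfZ$, and $\bfZ^*(\Delta)$ involves $\lambda$ and $\Delta$ only through their product. We may therefore take $\lambda=1$ in all proofs.

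We recall the usual autoregressive form of the solution. With $\lambda=1$, \eqref{sde} shows that $e^s(\bfX(s)-\bfZ(s))$ is locally absolutely continuous, with derivative $-e^s\bfZ(s)$ almost everywhere. Integrating over $[0,\Delta]$ gives
\begin{align}\label{ar}
e^{\Delta}\bfX(\Delta)=\bfX_0+\bfZ^*(\Delta).
\end{align}
The same holds for the shifted pair $\bfX(t+\cdot)$ and $\bfZ(t+\cdot)-\bfZ(t)$, which also satisfies \eqref{sde}. As $\bfZ$ has stationary independent increments, the random vectors
\begin{align}\label{iid}
e^{\Delta}\bfX(j\Delta)-\bfX((j-1)\Delta),\quad j=1,2,\dots,
\end{align}
are iid copies of $\bfZ^*(\Delta)$.

\section{The WVAG-OU Process}\label{results}

\subsection{Representation of the BDLP and the Innovation Term}

\begin{definition}
We write $\bfX\sim WVAG^n\text{-}OU(\lambda,a,\bfalpha,\Sigma,\bfeta)$ when $\bfX$ is an LDOUP with rate $\lambda$ and $\bfX(t)\eqd\bfY$ for every $t\ge0$, where $\bfY$ is given by \eqref{psiy}.
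\end{definition}

\begin{theorem}[Lu \cite{Lu22}]\label{main}
If $\bfX\sim WVAG^n\text{-}OU(\lambda,a,\bfalpha,\Sigma,\bfeta)$, then its BDLP and innovation term have the following properties.
\begin{enumerate}[(i)]
\item For all $\bftheta\in\RR^n$,
\begin{align}\label{one}
\Psi_\bfZ(\bftheta)=\rmi\skal{\bfeta}{\bftheta}-\sum_{k=0}^n\frac{2\beta_kq_k(\bftheta)}{1+q_k(\bftheta)}.
\end{align}

\item $\bfZ\sim CP^n(b,\PPP,\bfeta)$, with $b:=2\sum_{k=0}^n\beta_k$ and
\begin{align*}
\PPP:=\frac{2\beta_0}{b}\PPP_0+\sum_{k=1}^n\frac{2\beta_k}{b}\,\bfdelta_0^{\otimes(k-1)}\otimes\PPP_k\otimes\bfdelta_0^{\otimes(n-k)}.
\end{align*}
Here $\PPP_0:=VG^n(1,\bfnull,\bfalpha\tr\Sigma)$, and $\PPP_k:=VG^1(1,0,\alpha_k\Sigma_{kk})$ for $1\le k\le n$.

\item For all $\Delta>0$ and $\bftheta\in\RR^n$,
\begin{align}\label{three}
\Psi_{\bfZ^*(\Delta)}(\bftheta)=\rmi\skal{\bfeta}{\bftheta}(e^{\lambda\Delta}-1)-\sum_{k=0}^n\beta_k\log\frac{1+e^{2\lambda\Delta}q_k(\bftheta)}{1+q_k(\bftheta)}.
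\end{align}

\item For $0\le k\le n$, let $N_k$ be a Poisson process with rate $2\beta_k$ and arrival times $T_{k1}<T_{k2}<\cdots$. Let $\bfV_{0l}\sim\PPP_0$ and $V_{kl}\sim\PPP_k$ for $1\le k\le n$ and $l\in\NN$. Take the Poisson processes and all the $\bfV_{0l}$ and $V_{kl}$ to be independent. Then, for all $\Delta>0$,
\begin{align}\label{four}
\bfZ^*(\Delta)\eqd\bfeta(e^{\lambda\Delta}-1)+\sum_{k=0}^n\sum_{l=1}^{N_k(\lambda\Delta)}e^{T_{kl}}\bfV_{kl},
\end{align}
where $\bfV_{kl}:=V_{kl}\bfe_k$ for $k\ge1$.
\end{enumerate}
\end{theorem}

Each of the four properties characterises the process, in the following sense.

\begin{proposition}\label{converse}
Let $\bfZ$ be any L\'evy process in $\RR^n$, and let $\bfX$ solve \eqref{sde} with $\bfX_0\eqd\bfY$ independent of $\bfZ$. Then each of (i)--(iv) is equivalent to $\bfX\sim WVAG^n\text{-}OU(\lambda,a,\bfalpha,\Sigma,\bfeta)$.
\end{proposition}

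\begin{remark}
Choosing $\bfZ$ as in (ii) shows that the WVAG-OU process exists for all the parameters in Section \ref{wvag}, and \eqref{ar} then shows that $\bfY$ is self-decomposable. In \cite{Lu22}, these facts are inputs, taken from \cite[Corollary 4.4]{BLM20} and \cite[Theorem 17.5]{Sa99}.\qed
\end{remark}

\subsection{Discussion}

In \cite{Lu22}, part (i) comes from the cited formula \eqref{inversion} and a gradient calculation. Part (iii) comes from the cited formula \eqref{integral}, a substitution and the evaluation of the resulting integrals. Part (iv) is proved by approximating the integrand with step functions, and matching an almost sure limit with the limit in probability that defines the stochastic integral.

The quotient used in \cite{Sab20} already removes the integration from (iii), but it does not identify the BDLP. One could do that by differentiating \eqref{integral} at $\Delta=0$, which still requires a proof of \eqref{integral} for an unknown L\'evy process. Below, the one-line identity \eqref{telescope} takes the place of both general formulas. The proof of Theorem \ref{main} then needs only one derivative in one real variable, and three ways of writing that derivative give (i), (ii) and (iv). It uses no moment assumption on $\bfZ$, no L\'evy-Khintchine representation and no result on self-decomposability.

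\section{Proofs}\label{proofs}

As explained in Section \ref{prelim}, we take $\lambda=1$.

\subsection{A Useful Lemma}

\begin{lemma}\label{sumlem}
For every LDOUP $\bfX$ with $\lambda=1$, almost surely,
\begin{align*}
\sum_{j=1}^m\Big(e^{1/m}\bfX\big(\tfrac jm\big)-\bfX\big(\tfrac{j-1}m\big)\Big)\longrightarrow\bfZ(1)\quad\text{as $m\to\infty$.}
\end{align*}
\end{lemma}

\begin{proof}
The sum telescopes to
\begin{align}\label{telescope}
\bfX(1)-\bfX(0)+m(e^{1/m}-1)\cdot\frac1m\sum_{j=1}^m\bfX\big(\tfrac jm\big).
\end{align}
A c\`adl\`ag path is Riemann integrable on $[0,1]$, and $m(e^{1/m}-1)\to1$. So \eqref{telescope} converges to $\bfX(1)-\bfX(0)+\int_0^1\bfX(s)\,\rmd s$, which is $\bfZ(1)$ by \eqref{sde}.
\end{proof}

\subsection{Proofs for Section \ref{results}}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\bftheta\in\RR^n$, write $q_k:=q_k(\bftheta)\ge0$, and define the smooth function
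\begin{align*}
g(t):=\Psi_\bfY(e^t\bftheta)=\rmi\skal{\bfeta}{\bftheta}e^t-\sum_{k=0}^n\beta_k\log(1+e^{2t}q_k),\quad t\in\RR.
\end{align*}
The right-hand sides of \eqref{one} and \eqref{three} are continuous in $\bftheta$ and vanish at $\bfnull$, so it is enough to prove these two identities after exponentiation.

\textit{(iii).} In \eqref{ar}, the two terms on the right are independent and $\bfX(\Delta)\eqd\bfX_0\eqd\bfY$. Hence
\begin{align}\label{quotient}
\Phi_{\bfZ^*(\Delta)}(\bftheta)=\frac{\Phi_\bfY(e^\Delta\bftheta)}{\Phi_\bfY(\bftheta)}=e^{g(\Delta)-g(0)},
\end{align}
which gives \eqref{three}.

\textit{(i).} By \eqref{iid}, the sum in Lemma \ref{sumlem} consists of $m$ iid copies of $\bfZ^*(1/m)$. Bounded convergence and \eqref{quotient} give
\begin{align*}
\Phi_\bfZ(\bftheta)=\lim_{m\to\infty}e^{m(g(1/m)-g(0))}=e^{g'(0)},
\end{align*}
and $g'(0)$ is the right-hand side of \eqref{one}.

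\textit{(ii).} The $k$th component of the mixture $\PPP$ is the law of $\bfV_{k1}$. It has weight $2\beta_k/b$ and characteristic function $1/(1+q_k)$. Thus \eqref{one} can be written as
\begin{align}\label{rewrite}
\Psi_\bfZ(\bftheta)=\rmi\skal{\bfeta}{\bftheta}+\sum_{k=0}^n2\beta_k\Big(\frac1{1+q_k}-1\Big)
=\rmi\skal{\bfeta}{\bftheta}+b(\Phi_\PPP(\bftheta)-1),
\end{align}
which is \eqref{cp}.

\textit{(iv).} By \eqref{cp} and independence, the middle expression in \eqref{rewrite} is the exponent of the L\'evy process
\begin{align*}
\bfC(t):=\bfeta t+\sum_{k=0}^n\sum_{l=1}^{N_k(t)}\bfV_{kl},\quad t\ge0.
\end{align*}
So $\bfZ\eqd\bfC$ as processes, and $\bfZ^*(\Delta)\eqd\int_0^\Delta e^s\,\rmd\bfC(s)$ by \eqref{zstar}. In this Stieltjes integral, the drift contributes $\bfeta(e^\Delta-1)$, and each of the finitely many arrival times $T_{kl}\le\Delta$ contributes $e^{T_{kl}}\bfV_{kl}$. This is \eqref{four}.
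\end{proof}

\begin{proof}[Proof of Proposition \ref{converse}]
Keep the notation above. If $\bfX$ is a WVAG-OU process, then (i) holds by Theorem \ref{main}. The last two steps of its proof make no use of stationarity, and they show that (i) $\Leftrightarrow$ (ii) $\Rightarrow$ (iv).

Assume (iv). Given $N_k(\Delta)=r$, the arrival times of $N_k$ in $[0,\Delta]$ are distributed as $r$ independent uniform points arranged in increasing order. The order is immaterial, since the $\bfV_{kl}$, $l\in\NN$, are iid and independent of $N_k$. The $k$th inner sum in \eqref{four} therefore has characteristic function
\begin{align*}
\sum_{r=0}^\infty\frac{e^{-2\beta_k\Delta}}{r!}\bigg(\int_0^\Delta\frac{2\beta_k\,\rmd s}{1+e^{2s}q_k}\bigg)^r
&=\exp\bigg(-\beta_k\int_0^\Delta\frac{2e^{2s}q_k}{1+e^{2s}q_k}\,\rmd s\bigg)\\
&=\bigg(\frac{1+e^{2\Delta}q_k}{1+q_k}\bigg)^{-\beta_k}.
\end{align*}
Multiplying over $k$ and including the drift gives (iii).

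Finally, assume (iii). By \eqref{ar} and independence, for all $\Delta>0$ and $\bftheta\in\RR^n$,
\begin{align*}
\Phi_{\bfX(\Delta)}(e^\Delta\bftheta)=\Phi_\bfY(\bftheta)\,e^{g(\Delta)-g(0)}=\Phi_\bfY(e^\Delta\bftheta).
\end{align*}
Hence $\bfX(\Delta)\eqd\bfY$ for all $\Delta>0$, so $\bfX$ is a WVAG-OU process.
\end{proof}

\end{document}
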